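# A Short Proof of the Upper and Lower Bounds on Robust One-way Trading with Fixed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits one-way trading with a fixed cost per transaction, for a deterministic trader who knows only the horizon and the price range. Wang, Lan, Cui and Zhou (2023) bound the minimal worst-case regret from below by the value of a discrete game, and from above by the value of a problem with prepaid trading opportunities. Their argument develops structural properties of a dynamic program and quotes the solution of the problem with limited opportunities. We give a short proof of the same bounds for every horizon $T\ge2$, every fixed cost and every grid, including a proof of the quoted solution. It uses two direct modifications of a policy, the arithmetic–geometric mean inequality and one summation by parts. As a by-product, we obtain an exact variational formula for the minimal regret when $T-1$ fixed costs amount to at least half the width of the price range.

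*Keywords:* Robust optimization; One-way trading; Fixed cost; Mini-max regret

## 1. Introduction

A one-way trader has to dispose of a stock before a deadline, at prices that are revealed one at a time. Liquidating shares and converting currency are typical examples. Spreading the sales protects the trader against bad timing, but each sale may carry a fixed cost. The quality of a policy can be measured by its competitive difference (CD), the largest amount by which it can fall behind a trader who knows all prices in advance.

Wang, Lan, Cui and Zhou (2023), hereafter WLCZ, study the minimal CD of this problem. Their main result is Theorem 5, which incorporates their Theorem 1 and is completed by the lower bound in their Theorem 3. It says that the minimal CD is unchanged if prices may only rise and then drop to the bottom, that it is at least the value of a discrete game, and that it is at most the value of a problem with prepaid opportunities. The last value is explicit through a formula quoted from Wang and Lan (2019).

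This paper proves the whole result, including that formula, without analyzing any value function. There are three simplifications.

(i) To reduce the price paths, we show a policy only the record prices. This replaces Lemmas 2–5 of WLCZ, which comprise a state reduction, a monotonicity induction and two statements about optimal play.

(ii) To obtain the lower bound, we round the cumulative sales down. This replaces a second monotonicity induction (their Lemma 6), a comparison principle for nested games (their Lemma 7 and Corollary 1), and the estimates of their Appendix J.

(iii) To evaluate the upper bound, we match an explicit policy with an explicit adversary. This removes the dependence on the external result quoted as their Lemma 9.

The comparison between actual and prepaid costs is already immediate in WLCZ, and we keep it. Their two-period solution, running-time count and numerical experiments are separate results that we do not revisit.

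Section 2 discusses earlier work and Section 3 sets up the model. Section 4 reduces the price paths, and Section 5 gives the bounds. Section 6 concludes with an extension that the main theorem does not use. The proof of the main theorem occupies Appendices A–E.

## 2. Literature Review

El-Yaniv et al. (2001) solve one-way trading without fixed costs under the competitive ratio. Their threat-based policy trades only at record prices, and sells just enough to withstand a permanent drop. We borrow both ideas. Lemma 1 turns the first into a transformation of arbitrary policies that respects fixed costs. The policy in Lemma 4 is the additive version of the second, and the use of the arithmetic–geometric mean (AM–GM) inequality to check its feasibility also goes back to them.

In the $k$-search problem the stock consists of equal indivisible units. Lorenz et al. (2009) solve it with a ladder of reservation prices, and Zhang et al. (2011) allow several units to be traded at once. The policy in Lemma 3 is such a ladder. Adversaries that raise the price and then drop it are standard throughout this literature. Rounding cumulative sums, as in Lemma 2, is also a standard device.

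Under the regret criterion, Wang et al. (2016) solve the problem without fixed costs, and Lan (2023) extends the solution to adjustable regret. Wang and Lan (2019, 2022) solve the problem with a limited number of transactions, and find that the optimal trades have equal size in the worst scenario. The values in Lemmas 3 and 4 are due to Wang and Lan and to Wang et al., respectively. Our account of these regret papers rests on the available abstracts and on WLCZ, so we claim no priority for individual steps in those two lemmas. Theorem 1 belongs to WLCZ, and our contribution to it is the short, complete proof.

## 3. Problem Description and The Model

### 3.1. Problem Description

One divisible unit must be sold in $T\ge2$ periods. In period $t$ the trader sees a price $p_t\in[m,M]$, where $m<M$, and sells $k_t\ge0$. Each positive sale costs $c\ge0$. A *policy* $\mathcal A$ gives each $k_t$ as a deterministic function of $p_1,\dots,p_t$, with $\sum_t k_t=1$ on every path $\mathbf p=(p_1,\dots,p_T)$. Write

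$$K_t=\sum_{i\le t}k_i,\qquad R_t=\sum_{i\le t}p_ik_i,\qquad n=\#\{t:k_t>0\}.$$

The offline optimum earns $\max\mathbf p-c$, so the regret is

$$r(\mathcal A,\mathbf p)=\max\mathbf p-R_T+(n-1)c. \tag{1}$$

Replacing $p_t$ by $(p_t-m)/(M-m)$ and $c$ by $c/(M-m)$ divides (1) by $M-m$. We therefore take $[m,M]=[0,1]$. The buying problem follows from the substitution $p_t\mapsto1-p_t$.

### 3.2. The Model

Call a path *rise-and-drop* if, for some $1\le\tau\le T$, we have $p_1\le\dots\le p_\tau$ and $p_t=0$ for all $t>\tau$. Let $E,F\ge1$ and $1\le N\le T$ be integers. Each value in Table 1 is the infimum over the listed policies of the supremum of the payoff over the listed paths.

**Table 1: The problems and their values**

| Value | Policies | Paths | Payoff |
|---|---|---|---|
| $D^{FC}$ | all | all | $r$ |
| $D^{FC'}$ | all | rise-and-drop | $r$ |
| $D^{FC''}$ | sales in multiples of $1/E$ | rise-and-drop, prices in multiples of $1/F$ | $r-\frac1E\sum_{t<T}p_t$ |
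| $D^{FC\text{-}LO}(N)$ | $n\le N$ on every path | all | $r$ |
| $D^{LO}(N)$ | $n\le N$ on every path | all | $\max\mathbf p-R_T$ |

A trader with prepaid opportunities chooses $N$ and pays $Nc$ in advance. The value of that problem is

$$D^{PO}=\min_{1\le N\le T}\{(N-1)c+D^{LO}(N)\}. \tag{2}$$

**Remark (agreement with WLCZ).** WLCZ write these games period by period. The two forms agree by the identity $\sup_p\inf_k f(p,k)=\inf_{k(\cdot)}\sup_p f(p,k(p))$, applied in each period. In their recursions (11) and (18), the first branch is the drop, to which the best reply is to sell any remainder in one transaction. While all prices are still $0$, this branch is redundant, since continuing to quote $0$ gives the adversary at least as much. The extra term $-j\Delta_p\Delta_k$ in their (19) is the deduction $p_t/E$ in Table 1. We read their (21), printed as $\dot B_T(1,1)$, as the value at the initial state in period 1.

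## 4. Preliminary Analysis of Problem FC

A trader can ignore every price below the running maximum and play as though that period had not occurred. This gives the only structural fact that we need. All proofs are in the appendices.

**Lemma 1.** $D^{FC}=D^{FC'}$.

## 5. The Upper and Lower Bounds

### 5.1. Lower bound

Rounding cumulative sales down to the grid creates no new transaction. The deduction in the discrete game covers any revenue lost.

**Lemma 2.** *For all integers $E,F\ge1$, $D^{FC''}\le D^{FC'}$.*

### 5.2. Upper bound

To evaluate (2), first suppose that there are fewer opportunities than periods. The adversary raises the price by exactly the revenue of the last sale, and waits for a period in which the trader sells nothing. The trader's best answer is to use $N$ equal lots.

**Lemma 3.** *If $1\le N<T$, then $D^{LO}(N)=\left(\frac N{N+1}\right)^N$.*

When $N=T$, the limit on transactions is vacuous, and a threat-based policy is optimal.

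**Lemma 4.** $D^{LO}(T)=\left(\frac{T-1}T\right)^T$.

The four lemmas give the result of WLCZ in full.

**Theorem 1 (Bounds on $D^{FC}$).** *Let $T\ge2$, $c\ge0$ and $E,F\ge1$, and let $N^*$ attain the minimum in (2). Then*

$$D^{FC''}\le D^{FC'}=D^{FC}\le D^{FC\text{-}LO}(N^*)\le D^{PO}=\min_{1\le N\le T}\{(N-1)c+d_N\},$$

*where $d_N=\left(\frac N{N+1}\right)^N$ for $N<T$ and $d_T=\left(\frac{T-1}T\right)^T$. The policy for $N^*$ opportunities given in Appendix C or D has regret at most $D^{PO}$ on every path.*

## 6. Conclusions and Extensions

The bounds of WLCZ follow from comparing policies path by path, together with two elementary calculations. The argument for Lemma 3 can also absorb the fixed cost directly, which gives an extension.

A *split* is a finite sequence $a=(a_1,\dots,a_N)$ of positive numbers with sum $1$, of any length $N\ge1$. Define

$$\Pi_j=\prod_{i\le j}(1+a_i),\qquad \Phi(a)=\frac1{\Pi_N}+c\sum_{j=1}^{N-1}\frac1{\Pi_j},\qquad \Phi^*=\inf_a\Phi(a).$$

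The split with one lot shows that $\Phi^*\le1/2$.

**Theorem 2.** *For $T\ge2$ and $c\ge0$,*

$$\min\{\Phi^*,(T-1)c\}\le D^{FC}\le\Phi^*.$$

*In particular, $D^{FC}=\Phi^*$ whenever $(T-1)c\ge1/2$.*

This explains the slack in the prepaid bound for long horizons. Prepayment charges the $j$-th additional transaction $c$, whereas the exact formula charges $c/\Pi_j$. Theorem 2 does not determine $D^{FC}$ when $(T-1)c<\Phi^*$, and this range is a natural subject for further study.

## References

El-Yaniv R, Fiat A, Karp R M, Turpin G (2001) Optimal Search and One-Way Trading Online Algorithms. *Algorithmica* 30(1): 101–139.

Lan Y J (2023) Control of Conservatism for Robust Optimization by Adjustable Regret. *PHBS Working Paper* 20230306.

Lorenz J, Panagiotou K, Steger A (2009) Optimal Algorithms for k-Search with Application in Option Pricing. *Algorithmica* 55: 311–328.

Wang W, Lan Y J (2019) Robust Online Policy for One-way Trading with Limited Opportunities. *Working paper*, as cited in WLCZ.

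Wang W, Lan Y J (2022) Robust One-way Trading with Limited Number of Transactions and Heuristics for Fixed Transaction Costs. *International Journal of Production Economics* 247.

Wang W, Lan Y J, Cui W, Zhou D (2023) Upper and Lower Bounds on Robust One-way Trading with Fixed Costs. *PHBS Working Paper* 20230307.

Wang W, Wang L Y, Lan Y J, Zhang J X (2016) Competitive Difference Analysis of the One-Way Trading Problem with Limited Information. *European Journal of Operational Research* 252(3): 879–887.

Zhang W M, Xu Y F, Zheng F F, Liu M (2011) Online Algorithms for the General k-Search Problem. *Information Processing Letters* 111: 678–682.

## Appendix A. Proof of Lemma 1.

Restricting the paths gives $D^{FC'}\le D^{FC}$. For the converse, fix a policy $\mathcal A$. Given any path $\mathbf p$, let $t_1<\dots<t_j$ be the periods whose price is at least every earlier price. The path

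$$\hat{\mathbf p}=(p_{t_1},\dots,p_{t_j},0,\dots,0)\in[0,1]^T$$

is rise-and-drop and has the same maximum as $\mathbf p$. Let $\hat k_1,\dots,\hat k_T$ be the sales of $\mathcal A$ on $\hat{\mathbf p}$.

Let $\mathcal B$ sell $\hat k_i$ in period $t_i$ for each $i\le j$, and add the remainder $\sum_{i>j}\hat k_i$ to its sale in period $T$. This is a policy, since $\hat k_i$ depends only on $p_{t_1},\dots,p_{t_i}$ for $i\le j$. Each sale of $\mathcal A$ is carried out by $\mathcal B$ in one piece and at a price no lower. So $\mathcal B$ has at least as much revenue and no more transactions, and

$$r(\mathcal B,\mathbf p)\le r(\mathcal A,\hat{\mathbf p}).$$

Taking the supremum over $\mathbf p$ and the infimum over $\mathcal A$ gives $D^{FC}\le D^{FC'}$. ∎

## Appendix B. Proof of Lemma 2.

Given a policy $\mathcal A$, let $\mathcal A'$ have cumulative sales $K'_t=\lfloor EK_t\rfloor/E$. These are nondecreasing from $K'_0=0$ to $K'_T=1$, so $\mathcal A'$ is a policy with sales on the grid. Since $k_t=0$ implies $k'_t=0$, it makes no more transactions than $\mathcal A$.

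Also $k_t-k'_t\le K_t-K'_t$, which is less than $1/E$ for $t<T$ and is zero for $t=T$. Hence, on every path,

$$r(\mathcal A',\mathbf p)-\frac1E\sum_{t<T}p_t\le r(\mathcal A,\mathbf p).$$

Every path allowed in $FC''$ is allowed in $FC'$, so $D^{FC''}\le D^{FC'}$. ∎

## Appendix C. Proof of Lemma 3.

Put $d=(1+1/N)^{-N}$.

*The trader.* Let $x_i=d(1+1/N)^i$, so that $x_0=d$ and $x_N=1$. Divide the stock into $N$ equal lots. Sell lot $i$ in the first period whose price reaches $x_{i-1}$, or in period $T$ if there is none. This takes at most $N$ transactions.

The lots whose thresholds are reached are $1,\dots,j$ for some $0\le j\le N$, and $\max\mathbf p\le x_j$. Each such lot $i$ earns at least $x_{i-1}/N=x_i-x_{i-1}$. Thus $R_T\ge x_j-d\ge\max\mathbf p-d$.

*The adversary.* Fix a policy with at most $N$ transactions. Quote

$$p_1=d,\qquad p_{t+1}=p_t(1+k_t)$$

up to and including the first period $\tau$ with $k_\tau=0$, and quote $0$ afterwards. At most $N$ sales are nonzero and their sum is at most $1$, so AM–GM gives

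$$p_{t+1}=d\prod_{i\le t}(1+k_i)\le d(1+1/N)^N=1.$$

The prices are therefore admissible, and $\tau$ exists because $N<T$. Since $p_tk_t=p_{t+1}-p_t$ for $t<\tau$, the revenue is $R_T=p_\tau-d=\max\mathbf p-d$. ∎

## Appendix D. Proof of Lemma 4.

Put $d=(1-1/T)^T$.

*The trader.* Let $x_0=d$ and $x_t=\max\{x_{t-1},p_t\}$. Sell $1-x_{t-1}/x_t$ in period $t$, and add any remainder in period $T$. This is feasible because, by AM–GM and $x_T\le1$,

$$\sum_{t=1}^T\Big(1-\frac{x_{t-1}}{x_t}\Big)\le T-T\Big(\frac d{x_T}\Big)^{1/T}\le T-Td^{1/T}=1.$$

The quantity $1-x_{t-1}/x_t$ is positive only when $p_t=x_t$, so it earns $x_t-x_{t-1}$. Thus $R_T\ge x_T-d\ge\max\mathbf p-d$.

*The adversary.* Let $q_t=(1-1/T)^{T-t}$, so that $q_0=d$ and $q_t-q_{t-1}=q_t/T$. Fix a policy. Quote $q_1,q_2,\dots$ up to and including the first period $\tau\ge1$ with $K_\tau\le\tau/T$, and quote $0$ afterwards. Such a period exists because $K_T=1$. Summation by parts gives

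$$R_T=q_\tau K_\tau-\sum_{t=1}^{\tau-1}(q_{t+1}-q_t)K_t.$$

Since $K_\tau\le\tau/T$ and $K_t>t/T$ for $1\le t<\tau$, replacing each $K_t$ by $t/T$ cannot decrease the right-hand side. Hence

$$R_T\le\sum_{t=1}^{\tau}\frac{q_t}T=q_\tau-d=\max\mathbf p-d.\qquad∎$$

## Appendix E. Proof of Theorem 1.

Lemmas 1 and 2 give $D^{FC''}\le D^{FC'}=D^{FC}$. Restricting the policies gives $D^{FC}\le D^{FC\text{-}LO}(N^*)$. Lemmas 3 and 4 evaluate (2). The policy they provide for $N^*$ satisfies $n\le N^*$ and $\max\mathbf p-R_T\le d_{N^*}$ on every path. By (1), its regret is at most $d_{N^*}+(N^*-1)c=D^{PO}$, which proves the remaining claims. ∎

## Appendix F. Proof of Theorem 2.

For a split $a$ and a number $x_0$, put $x_i=x_{i-1}(1+a_i)-c$ for $1\le i<N$, and $x_N=x_{N-1}(1+a_N)$. Dividing the $i$-th equation by $\Pi_i$ and summing gives

$$x_N-1=\Pi_N\,(x_0-\Phi(a)). \tag{F.1}$$

*The trader.* Take $x_0=\Phi(a)$, so that $x_N=1$. Sell lot $a_i$ in the first period whose price reaches $\max\{x_0,\dots,x_{i-1}\}$, or in period $T$ if there is none. The lots whose thresholds are reached are $1,\dots,j$ for some $0\le j\le N$, and $\max\mathbf p\le x_j$. With $h=\min\{j,N-1\}$, we have

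$$n\le h+1,\qquad R_T\ge\sum_{i\le j}x_{i-1}a_i=x_j-x_0+hc.$$

By (1), the regret is at most $\Phi(a)$. Hence $D^{FC}\le\Phi^*$.

*The adversary.* A policy that makes $T$ transactions on some path has regret at least $(T-1)c$ there. So fix a policy with $n<T$ on every path. Quote $p_1=\Phi^*$, and continue with $p_{t+1}=p_t(1+k_t)-c$ as long as $K_t<1$ and $p_tk_t>c$. These prices increase and satisfy

$$p_t-R_{t-1}+(t-1)c=\Phi^*,\qquad p_t(2-K_{t-1})\le1. \tag{F.2}$$

The equality telescopes. The inequality is (F.1) for $x_0=\Phi^*$ and the split $(k_1,\dots,k_{t-1},1-K_{t-1})$, and it shows that each price is admissible. Let $\tau$ be the first period in which the condition for continuing fails.

Suppose $K_\tau<1$. Then $\tau<T$ and $p_\tau k_\tau\le c$. Quote $0$ afterwards. If $k_\tau=0$, then $n\ge\tau$. If $k_\tau>0$, then $n\ge\tau+1$, and the additional fixed cost offsets $p_\tau k_\tau$. In both cases (F.2) gives $r\ge\Phi^*$.

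Suppose $K_\tau=1$. Then $\tau=n<T$. Quote $1$ afterwards. Since $1+k_\tau=2-K_{\tau-1}$, (F.2) gives

$$r=1-R_\tau+(\tau-1)c=\Phi^*+1-p_\tau(1+k_\tau)\ge\Phi^*.$$

Thus $D^{FC}\ge\min\{\Phi^*,(T-1)c\}$. The last assertion follows from $\Phi^*\le1/2$. ∎
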